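# Quantum query limits for finding small clusters and distant seeds

Claude

*Autonomous unpublished manuscript*

*Abstract:* Clustering often begins with a search for a few vectors that lie unusually close together or unusually far apart. Lloyd, Mohseni and Rebentrost proposed adiabatic algorithms for both searches and left their average performance open. This paper bounds the number of queries that any quantum algorithm must make to the $M$ data vectors. Detecting a Gaussian cluster with correlation $\rho$ in dimension $N\le M^{1/4}$ takes $Me^{-\Theta(N\rho^2)}$ queries, provided that $N\rho^2\le\ln M$ and the cluster is well separated and small, yet large enough to identify. For fixed $r$ and $\epsilon$, finding the tightest $r$ vectors to within a factor $1+\epsilon$ needs at least $M^{1-O(\epsilon+1/r)}$ queries. For fixed $k$, the variance of $k$ seeds can be maximized to any ratio below $1-1/k$ with $\Theta(\sqrt M)$ queries. Every ratio above $1-1/k$ needs $\Omega(M^{2/3})$, and the ratio $1-1/(2k)$ needs at least $M^{1-O(1/k)}$. The proofs extend the $k$-sum lower bound from independent tuples to hypercontractive ones.

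&nbsp;

An unsupervised learner receives $M$ vectors in $N$ dimensions and no labels. Quantum approaches to such data include search-based clustering [2], coresets [3], and the distance-based algorithms of Lloyd, Mohseni and Rebentrost [1], whose supervised part has since been dequantized [4]. Two further proposals in [1] concern the variance of a small tuple $J$ of data vectors,

$$V(J)=\frac{1}{2|J|^2}\sum_{i,j\in J}|v_i-v_j|^2. \tag{1}$$

An attractive Hamiltonian, equation (3) of [1], minimizes $V$ over $r$ distinct labels to find a cluster. A repulsive one, equation (2) of [1], maximizes $V$ over $k$ labels, repeats allowed, to find seeds for $k$-means. The authors suggest that good approximations might be found in time logarithmic in $M$, and leave the average case open.

The lower bound for search [5] excludes logarithmic time, but leaves room for a large polynomial speed-up. A quantum walk solves the threshold version of the cluster problem with $O(M^{r/(r+1)})$ queries [6–8]. The strongest earlier lower bound we know for approximating it comes from $r$-distinctness, whose exponent is below $3/4$ for every $r$ [9–11]. The $k$-sum bound of Belovs and Špalek [12] has an exponent approaching one, but it requires a hidden tuple whose proper subtuples are independent. Such a tuple has the same expected pairwise distances as the background. A cluster is correlated already in pairs, and a quantum algorithm can amplify such correlations.

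This paper shows that the exponent approaches one anyway. For a small, well-separated Gaussian cluster, in the parameter range of Theorem 3, the best quantum algorithm saves a factor $e^{\Theta(N\rho^2)}$ over reading all the data. As a result, no single exponent below one serves for all fixed cluster sizes and approximation ratios. For a fixed number $k$ of seeds, we show that the quadratic speed-up ends at the approximation ratio $1-1/k$.

Both results follow from a lower bound that keeps the exponent of [12] while replacing independence with hypercontractivity and a bound on conditional densities. Its proof uses Zhandry's compressed oracle [13] and, as in Belovs's framework [10], evaluates Fourier components of the state on a planted distribution; see also [11,14]. The new step bounds how many cluster-like tuples a quantum algorithm can collect. It adapts the dense-model method of additive combinatorics [15,16], with truncated test functions similar to those of [17].

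*Data access and planted tuples:*

The data are $x_1,\dots,x_M$, each in a finite set $X$. A query is a unitary $\sum_i|i\rangle\langle i|\otimes U_i(x_i)$, where the algorithm chooses the functions $U_i$. This includes reading a whole vector, preparing its amplitude encoding, looking up its sub-norms, and the inverse and controlled operations. Upper bounds use whole-vector reads. We count only queries and require success probability $2/3$. Throughout, $M$ is large, and "with high probability" means $1-o(1)$.

We use the following form of the quantum walk [6–8]. For $t\le\ln M$ and any property of $t$-element sets of data vectors, a set with that property can be found, if one exists, with $O(M^{t/(t+1)})$ queries. The implied constant is absolute.

Let $\mu$ be a distribution with full support on $X$, and write $\|f\|^2=E_\mu f^2$. Let $\nu$ be a distribution on $X^r$ that is invariant under permuting the entries. A *null* input has independent entries with law $\mu$. A *planted* input is the same, except that the entries in a uniformly random set $S$ of $r$ positions are drawn from $\nu$.

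For $y\in X^j$, let $\Lambda(y)$ be the density of the $j$-entry marginal of $\nu$ with respect to $\mu^j$, with $\Lambda(\emptyset)=1$. Given $B$, call $y$ *regular* if

$$\Lambda(y_A)\le B\,\Lambda(y_{A\setminus a})\qquad\text{for all }a\in A\subseteq\{1,\dots,j\}. \tag{2}$$

**Theorem 1.** *Let $1\le s\le r\le M$ and $B\ge1$ be integers. Assume that*

*(i) $E_\nu\, f(y_1)\cdots f(y_j)\le\|f\|^j$ for all $f\ge0$ and $j\le s$;*

*(ii) with $\nu$-probability at least $9/10$, all subtuples of size $s$ are regular.*

*Put*

$$Q=\big\lfloor10^{-5}(M/r^2)^{(s+1)/(s+2)}\big\rfloor, \tag{3}$$

*and assume that $Q\ge B^2s\ln(2B|X|)$. Then for any algorithm with at most $Q$ queries, the acceptance probabilities on null and planted inputs differ by less than $1/5$.*

The proof is in the supplementary material. For $k$-sum over a group of order $M^{k+1}$, taking $s=k-1$ and $B=1$ recovers the bound $\Omega(M^{k/(k+1)})$ of [12].

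The reason for the 2-norm in (i) is Grover search. With $Q$ queries one can collect about $Q\sqrt p$ entries from a set of measure $p$. The collected entries thus behave like a sample from a distorted density whose 2-norm is $O(Q)$. Condition (i) says that no such distortion produces many extra tuples resembling the planted one.

*Gaussian data:*

Fix a $1/M$-net $X$ of the unit sphere in $R^N$, with $|X|\le(3M)^N$. A Gaussian vector $g$ is stored as the point of $X$ nearest to $g/|g|$. Let $\mu$ be the law of a stored standard Gaussian. Let $\nu$ be the law of the stored versions of $r\ge2$ jointly Gaussian standard vectors $g_1,\dots,g_r$ with cross-covariances $\rho I$, where $-1/(r-1)\le\rho<1$. The variance of a coordinate of $g_{j+1}$, given $g_1,\dots,g_j$, is

$$\kappa_j=1-\frac{j\rho^2}{1+(j-1)\rho}, \tag{4}$$

which does not increase with $j$.

**Lemma 2.** *Suppose that $1\le s\le r$, $N\le M^{1/4}$, $(s-1)\rho\le1$, $\kappa_{s-1}>0$, and $r^s\kappa_{s-1}^{-N}\le M^{1/9}$. Then the conclusion of Theorem 1 holds once $M$ exceeds an absolute constant.*

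*Proof.* We use the Gaussian Brascamp–Lieb inequality in the form of [18, Theorem 1(i)]: if jointly Gaussian standard vectors have joint covariance at most $2I$, then $E\prod_af_a(g_a)\le\prod_a(Ef_a(g_a)^2)^{1/2}$ for all measurable $f_a\ge0$. For $j\le s$ our joint covariance has eigenvalues among $1-\rho$ and $1+(j-1)\rho$, both at most 2. This gives (i).

For (ii), let $|A|=j+1\le s$. The quantity $E_\nu[\Lambda(y_A)/\Lambda(y_{A\setminus a})]$ is one plus the $\chi^2$-divergence of the law of $(y_{A\setminus a},y_a)$ from the product of its two marginals. Normalizing and rounding cannot increase this divergence, so we may evaluate it for the Gaussians. In one coordinate, $g_a$ is conditionally normal with variance $\kappa=\kappa_j$ and a mean $m\sim\mathcal N(0,1-\kappa)$. That coordinate contributes the factor

$$(\kappa(2-\kappa))^{-1/2}\,E\,e^{m^2/(2-\kappa)}=1/\kappa .$$

The expectation is therefore at most $\kappa_{s-1}^{-N}$.

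Take $B=\lceil M^{1/8}\rceil$. There are at most $2r^s$ pairs $(A,a)$, so by Markov's inequality (2) fails for some pair with probability at most $2M^{1/9}/B=o(1)$. Finally, $r\le M^{1/9}$ and $s\le\ln M$. Hence $Q=\Omega(M^{14/27})$, while $B^2s\ln(2B|X|)=O(M^{1/2}\ln^2M)$. ∎

*Finding clusters:*

For $\rho>0$ we can write $g_a=\sqrt\rho\,z+\sqrt{1-\rho}\,\xi_a$ with independent standard Gaussians $z,\xi_a$. The planted vectors form a spherical cluster whose center lies about $\sqrt{N\rho}$ standard deviations from that of the background.

**Theorem 3.** *Put $\lambda=N\rho^2$, and suppose that*

$$N\le M^{1/4},\qquad N\rho\ge64\ln M,\qquad\lambda\le\ln M,\qquad\frac{256\ln M}{\lambda}\le r\le M. \tag{5}$$

*Distinguishing planted from null inputs needs $\Omega(Me^{-18\lambda}r^{-11})$ queries, and $O(Me^{-\lambda/258})$ queries suffice. If also $\ln r\le\lambda$, the query complexity is $Me^{-\Theta(\lambda)}$.*

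For example, take $N=\lfloor M^{1/4}\rfloor$, $\rho=N^{-1/2}$ and $r=\lceil256\ln M\rceil$. The cluster is then about $M^{1/16}$ standard deviations from the background. If $z$ is given, Grover search finds a member with $O(\sqrt M)$ queries. Without $z$, even detecting the cluster needs $\Omega(M/\ln^{11}M)$.

*Proof of the lower bound.* Condition (5) implies $\rho\le1/64$. By (4), $1-\kappa_j\le\min(\rho,j\rho^2)$, and so $\kappa_j^{-N}\le e^{2j\lambda}$. Put

$$s=\left\lfloor\frac{\ln M}{9(2\lambda+\ln r)}\right\rfloor .$$

If $s=0$ the claimed bound is trivial. Otherwise $s\le\ln M/(18\lambda)\le\min(r,1/\rho)$ and $r^se^{2s\lambda}\le M^{1/9}$, so Lemma 2 applies. The bound follows from (3), since $M^{-1/(s+2)}\ge e^{-18\lambda}r^{-9}$.

*Proof of the upper bound.* Let $t$ be any integer with $256\ln M/\lambda\le t\le r$, and put $u=(t-1)\rho/2\ge t\rho/4$. By (5),

$$N\min(u,u^2)\ge16\,t\ln M. \tag{6}$$

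For a set $J$ of $t$ labels let $Y(J)=|\sum_{j\in J}v_j|^2/t$. We claim that, with high probability,

$$\begin{aligned}&\text{on a null input, every }J\text{ has }Y(J)\le1+u+o(u);\\&\text{on a planted input, some }J\text{ has }Y(J)\ge1+2u-o(u).\end{aligned} \tag{7}$$

A uniform unit vector $v$ satisfies

$$E\,e^{w\cdot v}\le e^{|w|^2/2N}\qquad(w\in R^N). \tag{8}$$

Apply this to the unrounded null vectors and average over a Gaussian $w$. The result is $Ee^{aNY}\le(1-2a)^{-N/2}$ for $0\le a<1/2$. Chernoff's bound and (6) then give

$$\Pr[Y\ge1+u]\le e^{-N(u-\ln(1+u))/2}\le e^{-N\min(u,u^2)/8}\le M^{-2t},$$

and there are at most $M^t$ sets $J$.

For $t$ planted vectors, $|\sum g_a|^2/(tN)$ is distributed as $(1+2u)\chi^2_N/N$. By (5) and (6) this is $1+2u+o(u)$ in probability. Since $E\big|1-|g|/\sqrt N\big|=O(N^{-1/2})$, replacing each $g_a/\sqrt N$ by $g_a/|g_a|$ changes $\sqrt Y$ by $O(\sqrt{t/N})$ in expectation. On either kind of input, rounding changes $\sqrt Y$ by at most $\sqrt t/M$. By (6) these changes are $o(\min(u,\sqrt u))$, so they move $Y$ by $o(u)$. This proves (7).

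Now take $t=\lceil256\ln M/\lambda\rceil$ and use the walk to search for a set with $Y\ge1+3u/2$. Since $t+1\le258\ln M/\lambda$, this costs $O(Me^{-\lambda/258})$ queries. If $t>\ln M$, then $\lambda=O(1)$ and reading all the data meets the bound.

For the last assertion, $\ln r\le\lambda$ and (5) force $\lambda\to\infty$, so the constant factors are absorbed in the exponent. ∎

The theorem limits how well the ground energy of the attractive Hamiltonian can be approximated.

**Corollary 4.** *There is an absolute constant $C$ such that, for fixed $\epsilon>0$ and $r\ge2$, finding $r$ distinct labels whose variance is within a factor $1+\epsilon$ of the minimum needs $\Omega(M^{1-C(\epsilon+1/r)})$ queries. This holds for unit vectors in dimension $O(\epsilon^{-1}\log M)$.*

*Proof.* Increasing $\epsilon$ only makes the task easier, so replace it by $\max(\epsilon,1/r)$. We may assume $\epsilon\le1/400$, since otherwise the bound is trivial for large $C$. Take $\rho=5\epsilon$ and $N=\lceil64\ln M/\rho\rceil$. Then (5) holds, and $\lambda=320\epsilon\ln M+O(1)$.

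For unit vectors, $V(J)=1-Y(J)/r$. Use (7) with $t=r$. Up to $o(1)$, the minimum variance is at least $(1-1/r)(1-\rho/2)$ on null inputs and at most $(1-1/r)(1-\rho)$ on planted inputs. The ratio of these values exceeds $1+2\epsilon$. Reading the $r$ output vectors therefore distinguishes the two cases, and the lower bound of Theorem 3 applies. ∎

In particular, for $\epsilon\le1/r$ the exponent for deciding the minimum to within $1+\epsilon$ is $1-\Theta(1/r)$. Up to the constant in the $\Theta$, approximation is no easier than the exact search performed by the walk.

*Extension to seeds:*

Let $V^*$ be the largest variance of a $k$-tuple of labels, repeats allowed. An algorithm achieves ratio $\alpha$ if it returns a tuple with $V\ge\alpha V^*$.

**Theorem 5.** *Fix $k\ge2$ and $0<\alpha<1$. The query complexity of achieving ratio $\alpha$ is*

*(a) $\Theta(\sqrt M)$ if $\alpha<1-1/k$;*

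*(b) $\Omega\big(M^{1-1/(3+\lfloor\theta^2k/200\rfloor)}\big)$ if $\alpha>1-(1-\theta)/k$, where $0<\theta<1$;*

*(c) $\Theta(M^{k/(k+1)})$ if $\alpha\ge1-e^{-25k}$.*

*The upper bounds hold in every dimension. The lower bounds hold for unit vectors in dimension $O(\log M)$. Constants may depend on $k,\alpha,\theta$.*

Part (b) gives $\Omega(M^{2/3})$ for every $\alpha>1-1/k$. With $\theta=2/5$ it gives $M^{1-O(1/k)}$ for $\alpha=1-1/(2k)$.

*Proof of (a).* We use the farthest-point iteration of Bădoiu and Clarkson [19]. Start a list with any data vector. When the list has $n$ entries, with mean $c_n$ and variance $V_n$, append the data vector $v$ farthest from $c_n$. Maximum finding [20] does this with $O(\sqrt M)$ queries.

The variance of a tuple is at most its mean squared distance from any point, so $|v-c_n|^2\ge V^*$. Hence

$$(n+1)V_{n+1}=nV_n+\frac{n}{n+1}|v-c_n|^2\ge nV_n+\frac{n}{n+1}V^*,$$

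which gives $V_n\ge(1-(1+\ln n)/n)V^*$. A tuple of $k$ independent draws from the list has expected variance $(1-1/k)V_n$. For a large enough constant $n$, the best $k$-tuple from the list therefore achieves ratio $\alpha$. For the lower bound, let at most one vector differ from all the others and apply [5].

*Proof of (b).* Take $r=k$ and $\rho=-1/(k-1)$, so that $g_1+\dots+g_k=0$. For unit vectors $V=1-|\sum v_j|^2/k^2$. If $N\to\infty$, planted inputs thus have $V^*=1-o(1)$ with high probability. Equation (4) becomes

$$\kappa_{s-1}^{-1}=1+\frac{s-1}{k(k-s)}\qquad(s<k). \tag{9}$$

Choose $N=\lceil9k\ln M/\theta^2\rceil$ and $s=1+\lfloor\theta^2k/200\rfloor$. Then $s\le k/2$, and (9) gives $\kappa_{s-1}^{-N}=O(M^{0.09})$. Lemma 2 applies, with the stated exponent. It remains to show that null inputs have $V^*\le1-(1-\theta)/k+o(1)$.

Consider a tuple whose distinct labels have multiplicities $w_1,w_2,\dots$, and put $D=\sum w_i^2\ge k$. For a fixed vector $b$ and a uniform unit vector $v$, (8) gives

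$$E\,e^{-a|b+wv|^2}\le e^{-aw^2}e^{-a'|b|^2},\qquad a'=a-2a^2w^2/N.$$

Remove the vectors one at a time, starting from $a_0=\theta N/(4D)$. The parameter stays between $a_0(1-\theta/2)$ and $a_0$, so $Ee^{-a_0|\sum w_iv_i|^2}\le e^{-a_0(1-\theta/2)D}$. By Markov's inequality,

$$\Pr\Big[\big|\textstyle\sum w_iv_i\big|^2\le(1-\theta)D\Big]\le e^{-\theta^2N/8}\le M^{-9k/8}.$$

A union bound over the $M^k$ tuples finishes the proof, since rounding changes $V$ by $o(1)$.

*Proof of (c).* Use the same $\rho$, with $s=k-1$ and $N=\lfloor(\ln M)/10\rfloor$. By (9), $\kappa_{s-1}^{-N}\le2^N\le M^{1/10}$, so Lemma 2 gives the exponent $k/(k+1)$.

A ball of radius $\gamma<1$ covers at most a fraction $\gamma^{N-1}$ of the unit sphere. Conditioning on all vectors but one, we get $\Pr[|\sum w_iv_i|\le\gamma]\le\gamma^{N-1}$ on null inputs. For $\gamma=e^{-11k}$ this is $O(M^{-1.1k})$. With high probability, null inputs therefore have $V^*\le1-e^{-22k}/k^2+o(1)$, which is bounded away from $\alpha$.

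For the upper bound, part (a) determines $V^*$ within a factor 3. Running the walk at a constant number of thresholds then achieves ratio $\alpha$. ∎

*Discussion:*

One step of evolution under either Hamiltonian of [1] can be implemented with $2r$ or $2k$ queries. The bounds above therefore apply to every discretized adiabatic schedule. They are proved on Gaussian inputs, so for these distributions they answer the average-case question of [1] in the negative. In the range of Theorem 3 the saving is governed by $N\rho^2$, the squared signal-to-noise ratio of a single pairwise distance. A large separation $N\rho$ does not by itself help.

Several questions remain. We have not optimized the constants in the exponents. The factor $r^{-11}$ confines Theorem 3 to small clusters. For $r$ much larger than $1/\epsilon$, we have no worst-case upper bound matching Corollary 4. The results also do not address the cost of preparing the full $k$-means clustering state of [1].

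&nbsp;

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, arXiv:1307.0411.

[2] E. Aïmeur, G. Brassard, S. Gambs, *Mach. Learn.* **90**, 261 (2013).

[3] Y. Xue, X. Chen, T. Li, S.H.-C. Jiang, ICML 2023; arXiv:2306.02826.

[4] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021); arXiv:1811.00414.

[5] C.H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *SIAM J. Comput.* **26**, 1510 (1997).

[6] A. Ambainis, *SIAM J. Comput.* **37**, 210 (2007).

[7] A.M. Childs, J.M. Eisenberg, *Quantum Inf. Comput.* **5**, 593 (2005).

[8] F. Magniez, A. Nayak, J. Roland, M. Santha, *SIAM J. Comput.* **40**, 142 (2011).

[9] S. Aaronson, Y. Shi, *J. ACM* **51**, 595 (2004).

[10] A. Belovs, 'Tight quantum lower bound for $k$-distinctness,' arXiv:2604.05133.

[11] A. Ambainis, M. Kokainis, J. Vihrovs, 'Elementary proofs of quantum lower bounds for element distinctness, $k$-sum and $k$-distinctness,' arXiv:2610.32693.

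[12] A. Belovs, R. Špalek, 'Adversary lower bound for the $k$-sum problem,' arXiv:1206.6528.

[13] M. Zhandry, 'How to record quantum queries, and applications to quantum indifferentiability,' CRYPTO 2019.

[14] A.S. Gilani, X. Zhou, 'Superlinear quantum query lower bounds for subgraph detection,' arXiv:2609.40263.

[15] W.T. Gowers, *Bull. London Math. Soc.* **42**, 573 (2010).

[16] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan, 'Dense subsets of pseudorandom sets,' FOCS 2008.

[17] D. Conlon, W.T. Gowers, *Ann. Math.* **184**, 367 (2016).

[18] W.-K. Chen, N. Dafnis, G. Paouris, 'Improved Hölder and reverse Hölder inequalities for Gaussian random vectors,' arXiv:1306.2410.

[19] M. Bădoiu, K.L. Clarkson, 'Smaller core-sets for balls,' SODA 2003.

[20] C. Dürr, P. Høyer, arXiv:quant-ph/9607014.

&nbsp;

*Supplementary material:*

This section proves Theorem 1. Purify the algorithm and pad it to exactly $Q$ queries. On input $x$, its states are unit vectors satisfying

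$$\psi_{t+1}(x)=W_t\,O\,\psi_t(x),\qquad O=\sum_iO_i,\qquad O_i=\Pi_iU_i(x_i).$$

Here $\Pi_i$ projects onto query index $i$, and $\psi_0$ and the unitaries $W_t$ do not depend on $x$. The $U_i$ may change from step to step. We write $|\cdot|$ for the norm on the algorithm's space.

Let $E_i$ average $x_i$ over $\mu$. For $\psi=\psi_t$ with $t\le Q$, decompose

$$\psi=\sum_T\psi_T,\qquad\psi_T=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i\,\psi .$$

The component $\psi_T$ depends only on $x_T$, and $E_i\psi_T=0$ for $i\in T$. A query adds at most one element to $T$, so $\psi_T=0$ when $|T|>Q$. By orthogonality, the numbers $\mu^{|T|}(x_T)\,|\psi_T(x_T)|^2$ form a probability distribution on pairs $(T,x_T)$. Call such a pair a *record*, and put $\sigma(h)=\sum_{i\in T}h(x_i)$.

*Step 1: the bias of a record.* We show that for every $h:X\to[0,B]$,

$$E_{\rm rec}\,e^{\sigma(h)/B}\le e^{8Q\|h\|/B}. \tag{S1}$$

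Give each position the space $\mathbb C\bot\oplus L^2(\mu)$, where $\bot$ is a new unit vector. Let $d=\bot-\mathbf 1$ and $R=I-|d\rangle\langle d|$. The reflection $R$ exchanges $\bot$ with the constant function $\mathbf 1$ and fixes functions of mean zero. Thus $\hat\psi=R^{\otimes M}\psi$ is the sum of the $\psi_T$, with $\bot$ in the positions outside $T$. A query acts on $\hat\psi$ as $\sum_i\Pi_iR_iU_iR_i$, where $U_i$ is extended by the identity on $\bot$.

Let $\Gamma$ fix $\bot$ and multiply functions by $e^{h/2B}$. The left side of (S1) is the squared norm of $\Gamma^{\otimes M}\hat\psi$, and it equals 1 before the first query. Put

$$\delta=\|e^{h/2B}-1\|\le(\sqrt e-1)\|h\|/B.$$

Both $\Gamma d$ and $\Gamma^{-1}d$ are within $\delta$ of $d$, and both $d$ and $\Gamma^{-1}d$ have norm at most $\sqrt2$. Hence

$$\Gamma R\Gamma^{-1}=I-|\Gamma d\rangle\langle\Gamma^{-1}d|$$

has operator norm at most $1+2\sqrt2\,\delta$. Now $\Gamma^{\otimes M}$ commutes with $U_i$, $\Pi_i$ and $W_t$, and the query is block diagonal in $i$. Each query therefore multiplies the squared norm by at most $(1+2\sqrt2\,\delta)^4\le e^{8\|h\|/B}$. This proves (S1).

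*Step 2: counting tuples in a record.* Let $L(y)=\Lambda(y)$ if $y$ is regular, and $L(y)=0$ otherwise. The function $L$ is symmetric and is at most $B^j$ on $X^j$. We show that

$$E_{\rm rec}\sum_{A\subseteq T,\,|A|=j}L(x_A)\le(18Q)^j\qquad(1\le j\le s). \tag{S2}$$

For each tuple $y$ of length less than $s$, define the *test* $h_y(x)=L(y,x)/L(y)$, with $h_y=0$ if $L(y)=0$. Subtuples of regular tuples are regular, so $L(y,x)=L(y)h_y(x)$ in all cases. Also $0\le h_y\le B$ and $E_\mu h_y\le1$, so $\|h_y\|^2\le B$. There are at most $(2|X|)^s$ tests.

Call a record *good* if $\sigma(\bar h)\le8Q\|\bar h\|+Q$ for every average $\bar h$ of $B$ tests, repeats allowed. By (S1), Markov's inequality and the assumption on $Q$,

$$\Pr[\text{the record is not good}]\le(2|X|)^{sB}e^{-Q/B}\le B^{-s}.$$

The sum in (S2) never exceeds $(QB)^j$. Records that are not good therefore contribute at most $Q^j$ to its expectation.

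Fix a good record, and let $h$ be any convex combination of tests. Draw $B$ tests independently according to its weights, and let $\bar h$ be their average. Then $E\bar h=h$ and $E\|\bar h\|^2\le\|h\|^2+1$, so

$$\sigma(h)=E\,\sigma(\bar h)\le8Q\|h\|+9Q.$$

The number $8Q\|h\|$ is the maximum of $E_\mu[fh]$ over the compact convex set of $f\ge0$ with $\|f\|\le8Q$. By the minimax theorem, a single $f$ in this set satisfies

$$\sigma(h_y)\le E_\mu[fh_y]+9Q\qquad\text{for every test }h_y. \tag{S3}$$

We now replace the record by $f$, one argument at a time. For $a+b\le s$ let

$$Z(a,b)=\sum_{i_1,\dots,i_a\in T}E_{y\sim\mu^b}\big[L(x_{i_1},\dots,x_{i_a},y)\,f(y_1)\cdots f(y_b)\big].$$

Since $L\le\Lambda$, assumption (i) gives $Z(0,b)\le(8Q)^b$. Applying (S3) to the sum over $i_a$, with the other arguments fixed, gives

$$Z(a,b)\le Z(a-1,b+1)+9Q\,Z(a-1,b).$$

By induction on $a$, $Z(a,b)\le(17Q)^a(8Q)^b$. For a good record, the sum in (S2) is at most $Z(j,0)\le(17Q)^j$. Adding the contribution $Q^j$ proves (S2).

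*Step 3: passing to planted inputs.* Put $\eta=18r^2Q/M$. Since $Q\ge1$, equation (3) implies $M\ge r^2$, and then

$$\eta\le1.8\times10^{-4},\qquad Q\eta^{s+1}\le10^{-12}. \tag{S4}$$

For $A\subseteq S$ let $\psi^A=\sum_{T:\,T\cap S=A}\psi_T$. This function depends on $x_S$ only through $x_A$. Let $P$ be the linear map that keeps the components with $|A|\le s$. Let $G$ be the event in assumption (ii) for $x_S$. For a function $\phi$ of $S$ and $x$, define the seminorm

$$\|\phi\|_*^2=E_{\rm planted}\big[1_G\,|\phi|^2\big],$$

where the expectation includes the choice of $S$. Both $O$ and $W_t$ preserve this seminorm.

Two facts relate it to records. First, fix $S$ and $A\subseteq S$ with $|A|\le s$. If $F\ge0$ depends on $x_S$ only through $x_A$, then

$$E_{\rm planted}[1_GF\mid S]\le E_{\rm null}[L(x_A)F]. \tag{S5}$$

Second, two different sets $T$ with the same intersection with $S$ differ at a position outside $S$. Their components remain orthogonal under the weight $L(x_A)$.

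For $1\le j\le s$ there are at most $r^j$ subsets of $S$ of size $j$. A given set of size $j$ lies in $S$ with probability at most $(r/M)^j$. The Cauchy–Schwarz inequality, these two facts and (S2) give

$$\Big\|\sum_{|A|=j}\psi^A\Big\|_*^2\le r^j\Big(\frac rM\Big)^j\sum_T\sum_{A\subseteq T,\,|A|=j}E_{\rm null}\big[L(x_A)|\psi_T|^2\big]\le\eta^j. \tag{S6}$$

Next we bound the components with $|A|>s$. A query to $i\notin S$ does not change $A$. For $i\in S$, the part $E_iO_i$ changes $A$ to $A\setminus i$, and the part $(1-E_i)O_i$ changes it to $A\cup i$. Consequently

$$(PO-OP)\psi=\sum_{A\subseteq S,\,|A|=s}\ \sum_{i\in S\setminus A}\big[E_iO_i\psi^{A\cup i}-(1-E_i)O_i\psi^A\big].$$

At every input, $|E_iO_i\psi^{A\cup i}|^2\le E_i|\Pi_i\psi^{A\cup i}|^2$. Since $\psi^A$ does not depend on $x_i$, we also have $|(1-E_i)O_i\psi^A|\le2|\Pi_i\psi^A|$. Terms with different $i$ lie in the ranges of different $\Pi_i$ and are orthogonal. By Cauchy–Schwarz,

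$$|(PO-OP)\psi|^2\le5r^s\sum_{A,i}\big(E_i|\Pi_i\psi^{A\cup i}|^2+|\Pi_i\psi^A|^2\big).$$

Each summand depends on $x_S$ only through $x_A$, so (S5) applies. Expand in the components $\psi_T$. A triple $(T,A,i)$ then contributes at most once, and only if $A\subseteq T$ and $A\cup i\subseteq S$. The last event has probability at most $(r/M)^{s+1}$. Using $\sum_i|\Pi_i\psi_T|^2=|\psi_T|^2$ and (S2), we obtain

$$\|(PO-OP)\psi\|_*^2\le5r^s(r/M)^{s+1}(18Q)^s\le\eta^{s+1}/Q. \tag{S7}$$

The map $P$ commutes with $W_t$, so

$$(1-P)\psi_{t+1}=W_t\big[O(1-P)\psi_t-(PO-OP)\psi_t\big].$$

Also $(1-P)\psi_0=0$. Applying (S7) at each of the $Q$ steps gives $\|(1-P)\psi_Q\|_*\le\sqrt{Q\eta^{s+1}}$. Together with (S6), this yields

$$\|\psi_Q-\psi_Q^\emptyset\|_*\le2\sqrt\eta+\sqrt{Q\eta^{s+1}}. \tag{S8}$$

On null inputs, choose $S$ independently of $x$. Then $E|\psi_Q-\psi_Q^\emptyset|^2$ is the probability that a record meets $S$, which is at most $rQ/M\le\eta$.

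Finally, $\psi_Q^\emptyset$ is the average of $\psi_Q$ over $x_S$. It has norm at most 1, and it depends only on $S$ and the entries outside $S$. It therefore has the same distribution in the null and planted experiments. For vectors $\phi,\phi'$ of norm at most 1, the squared norms of their accepting parts differ by at most $\min(1,2|\phi-\phi'|)$. Since $G$ fails with probability at most $1/10$, the two acceptance probabilities differ by at most

$$\frac1{10}+6\sqrt\eta+2\sqrt{Q\eta^{s+1}},$$

which is less than $1/5$ by (S4). ∎
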